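# Counting Markov Equivalent Directed Acyclic Graphs: A Short Proof by Chordless Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Jia and Yu (2015) count the directed acyclic graphs (DAGs) in a Markov equivalence class by choosing a root, directing the edges that this choice determines, and recursing on the chordal graphs that remain undirected. Existing proofs of this recursion rely on the theory of essential graphs, on clique trees, or on graph search algorithms for chordal graphs.

In this paper, we prove it directly from the definition of a chordal graph. We show that the root determines the direction of an edge exactly when the edge lies on a chordless path from the root. One short lemma about such paths gives the rooted partition, the structure of rooted essential graphs, the product formula and the correctness of the algorithms. We also derive the five closed formulas at which the recursion stops. The proofs use no outside result about chordal graphs or essential graphs.

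**Keywords:** Directed acyclic graphs; Markov equivalence class; Chordal graph; Chordless path

## 1. Introduction

Directed acyclic graphs are a standard language for causal models. Different DAGs can impose the same conditional independencies, and such DAGs form a Markov equivalence class (Verma and Pearl, 1990; Andersson et al., 1997). The size of the class measures how much of the causal structure these independencies leave open. For example, He and Geng (2008) use it to choose interventions.

Computing the size reduces to counting certain orientations of a connected chordal graph. He et al. (2015) show that these orientations can be grouped by their unique root, and that each group is a product of classes of the same kind on smaller graphs. This decomposition is their main result, and it underlies a line of later algorithms. He and Yu (2016) derive size formulas from it, and Ghassami et al. (2019) implement it on clique trees. Wienöbst et al. (2021, 2023) replace the root by a clique and obtain a polynomial-time algorithm.

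This article gives a simpler proof of the decomposition. Earlier treatments obtain the edges determined by the root from a procedure, and then have to analyze the procedure. We write these edges down at the start: they are the edges of the chordless paths that leave the root. Everything else follows by seeing where a vertex first attaches to such a path. The closest antecedents are the search-based proof of Wienöbst et al. (2021) and the *critical sets* of Fang and He (2020), which use chordless paths to describe ancestral relations.

Section 2 fixes the terminology, and Section 3 states the results. Section 4 compares the argument with earlier ones and credits the ideas that it borrows. Section 5 concludes, and the Appendix contains the complete proofs.

## 2. Markov Equivalence Classes

Graphs are finite and nonempty, with no loops or multiple edges. In an undirected graph, a *path* is a sequence of distinct vertices in which consecutive vertices are adjacent. A *chord* of a path or cycle is an edge between two of its vertices that are not consecutive. Shortest paths are chordless. The graph is *chordal* if it has no chordless cycle of length at least four, and UCCG stands for undirected and connected chordal graph. A *clique* is a possibly empty set of pairwise adjacent vertices. We write $\mathcal G_\tau$ for the subgraph of $\mathcal G$ induced by a vertex set $\tau$.

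If $x\to y$, then $x$ is a *parent* of $y$ and $y$ is a *child* of $x$. A *v-structure* is a configuration $x\to y\leftarrow z$ with $x$ and $z$ distinct and nonadjacent. Thus a directed graph has no v-structure exactly when the parents of each vertex form a clique.

In a graph with both kinds of edges, a cycle is *partially directed* if it has at least one directed edge and all of its directed edges point the same way around it. A *chain graph* has no such cycle. Its *chain components* are the connected components left when the directed edges are deleted.

Two DAGs are Markov equivalent exactly when they have the same adjacencies and the same v-structures (Verma and Pearl, 1990). The class represented by a UCCG therefore has the following description, which we take as its definition.

**Definition 1 (class of a UCCG)** *For a UCCG $\mathcal U$, let $\mathcal M(\mathcal U)$ be the set of orientations of $\mathcal U$ with no directed cycle and no v-structure. Put $\mathrm{Size}(\mathcal U)=|\mathcal M(\mathcal U)|$.*

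A general class is represented by its *essential graph*, in which an edge is directed when all DAGs of the class agree on it. The chain components of this graph are UCCGs, and the size of the class is the product of their sizes (Andersson et al., 1997; He and Geng, 2008). He et al. (2015) start from this known reduction and state their theorems for UCCGs. We do the same, and our proofs do not use the reduction.

## 3. The Size of a Markov Equivalence Class

Section 3.1 gives the closed formulas. Section 3.2 gives the main theorem and the algorithms based on it.

### 3.1 Sizes Given by Closed Formulas

The following is Theorem 3 of He et al. (2015).

**Theorem 2** *Let $\mathcal U$ be a UCCG with $p$ vertices and $n$ edges. Then*

$$
\mathrm{Size}(\mathcal U)=
\begin{cases}
p & \text{if } n=p-1,\\
2p & \text{if } n=p,\\
(p^2-p-4)(p-3)! & \text{if } n=\binom p2-2,\\
2(p-1)!-(p-2)! & \text{if } n=\binom p2-1,\\
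p! & \text{if } n=\binom p2.
\end{cases}
$$

We obtain the last three cases from one direct count, with no recurrence to solve.

### 3.2 Sizes of General Classes

#### 3.2.1 Partitioning a Class by Its Roots

Let $\mathcal U$ be a UCCG with vertex set $V$, and let $v\in V$.

**Definition 3 (rooted sub-class and rooted essential graph)** *A member of $\mathcal M(\mathcal U)$ is $v$-rooted if $v$ has no parent in it. These members form the $v$-rooted sub-class $\mathcal M_v(\mathcal U)$. The $v$-rooted essential graph $\mathcal U^{(v)}$ is obtained from $\mathcal U$ by directing each edge on which all $v$-rooted DAGs agree, in their common direction.*

Our proof rests on a second definition, which mentions no DAG.

**Definition 4 (forced and free edges)** *With $v$ fixed, write $x\Rightarrow y$ if $\mathcal U$ has a chordless path $(v,\dots,x,y)$, where $x=v$ is allowed. An edge between $x$ and $y$ is forced if $x\Rightarrow y$ or $y\Rightarrow x$, and free otherwise.*

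We can now state the main theorem. Parts 1, 3 and 4 contain Theorems 5 and 7 and Corollary 10 of He et al. (2015). Part 2 is the additional statement that makes the proof short.

**Theorem 5 (rooted decomposition)** *Let $\mathcal U$ be a UCCG with vertex set $V$.*

1. *The sub-classes $\mathcal M_v(\mathcal U)$, $v\in V$, are nonempty and partition $\mathcal M(\mathcal U)$.*

*Moreover, the following hold for every $v\in V$.*

2. *The edge $x\to y$ occurs in $\mathcal U^{(v)}$ if and only if $x\Rightarrow y$.*
3. *$\mathcal U^{(v)}$ is a chain graph with no induced subgraph $x\to y-z$. Its chain components are induced subgraphs of $\mathcal U$, hence UCCGs, and one of them is the single vertex $v$.*
4. *The $v$-rooted DAGs are exactly the graphs obtained from $\mathcal U^{(v)}$ by replacing each chain component $\mathcal U_\tau$ with an arbitrary member of $\mathcal M(\mathcal U_\tau)$. In particular, $\mathcal U^{(v)}$ and $\mathcal M_v(\mathcal U)$ determine each other.*

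The idea is as follows. Take a chordless path $(v,\dots,x,y)$ and another neighbor $z$ of $y$, and find the first vertex of the path that is adjacent to $z$. According as this vertex precedes $x$, equals $x$ or equals $y$, we get $z\Rightarrow y$, $x\Rightarrow z$ or $y\Rightarrow z$. Hence the two ends of a free edge receive forced edges from the same vertices. This is why the components can be oriented independently.

**Example 1.** Consider the graph in Example 2 of He et al. (2015). It consists of a path $v_1-v_3-v_5-v_4$ and a vertex $v_2$ adjacent to all four. The maximal chordless paths from $v_1$ are

$$(v_1,v_2,v_4),\qquad (v_1,v_2,v_5),\qquad (v_1,v_3,v_5,v_4).$$

They cover every edge except $v_2-v_3$, so there are two $v_1$-rooted DAGs. Shortest paths alone would miss $v_5\Rightarrow v_4$, since $v_4$ and $v_5$ are equally far from $v_1$.

There is no need to list chordless paths in practice. Algorithm 1 is the procedure of He et al. (2015), written in terms of the *layers* $T_i$, where $T_i$ is the set of vertices at distance $i$ from $v$.

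> **Algorithm 1:** *ChainCom*$(\mathcal U,v)$
>
> Start with $\mathcal G=\mathcal U$ and $\mathcal O=\emptyset$. For each nonempty layer $T_i$, $i=1,2,\dots$, perform the following round.
>
> 1. Direct every edge between $T_{i-1}$ and $T_i$ toward $T_i$.
> 2. While $\mathcal G$ contains $x\to y-z$ with $y,z\in T_i$ and $x,z$ nonadjacent, replace $y-z$ by $y\to z$.
> 3. Add the components of the undirected part of $\mathcal G_{T_i}$ to $\mathcal O$.
>
> Return $\mathcal G$ and $\mathcal O$.

The next result is their Theorem 8.

**Theorem 6** *Algorithm 1 returns $\mathcal U^{(v)}$ and all of its chain components other than the single vertex $v$.*

#### 3.2.2 Calculating the Size Recursively

Theorem 5 expresses the size as a sum of products of smaller sizes. Algorithm 2, also from He et al. (2015), evaluates this expression.

> **Algorithm 2:** *SizeMEC*$(\mathcal U)$
>
> 1. If a case of Theorem 2 applies, return its value.
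> 2. Otherwise, for each $v\in V$, let $\mathcal O_v$ be the set of components returned by *ChainCom*$(\mathcal U,v)$.
> 3. Return $\sum_{v\in V}\prod_{\mathcal H\in\mathcal O_v}\mathit{SizeMEC}(\mathcal H)$.

**Corollary 7** *For every UCCG $\mathcal U$,*

$$
\mathrm{Size}(\mathcal U)=\sum_{v\in V}|\mathcal M_v(\mathcal U)|,
\qquad
|\mathcal M_v(\mathcal U)|=\prod_{\tau}\mathrm{Size}(\mathcal U_\tau)\ge 1,
\tag{1}
$$

*where the product runs over the chain components of $\mathcal U^{(v)}$. Algorithm 2 terminates and returns $\mathrm{Size}(\mathcal U)$.*

This covers Corollaries 9–11 of He et al. (2015). The strict inequality in their Corollary 9 should read $\ge 1$, as trees show, and He and Yu (2016) state it in that form.

**Example 2.** In Example 1, the root $v_2$ leaves the free path $v_1-v_3-v_5-v_4$, of size 4. The root $v_3$ leaves the free path $v_1-v_2-v_5$, of size 3. By symmetry, $v_4$ and $v_5$ contribute as much as $v_1$ and $v_3$. The total is $2+4+3+2+3=14$.

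## 4. Comparison with Earlier Proofs

### 4.1 What the Earlier Proofs Require

He et al. (2015) obtain a DAG with a prescribed root from the theorem on maximum cardinality search (Tarjan and Yannakakis, 1984). They take the structure of $\mathcal U^{(v)}$, and the sufficiency of two orientation rules, from Theorem 6 of He and Geng (2008) and its proof. A further argument then shows that Algorithm 1 never needs the second rule.

Ghassami et al. (2019) describe the parents in $\mathcal U^{(v)}$ by sets computed recursively down a clique tree. They use the theory of clique trees, and quote the partition and the chain graph property from He et al. (2015).

The simplest earlier treatment that we know is that of Wienöbst et al. (2021, 2023), who read the components off a lexicographic breadth-first search. They translate orientations into perfect elimination orderings and invoke the theorem of Rose et al. (1976) that the search, reversed, yields such an ordering. They then show by induction that the edges between components follow from the first rule of Meek (1995).

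Our proof of Theorem 5 needs no search, elimination ordering, clique tree or completeness theorem for orientation rules. Lemma 8 takes their place. Even the existence of one DAG in the class is a consequence of the argument.

The saving does not come from using a vertex as the root where Wienöbst et al. use a clique. Given a nonempty clique $K$, add a new vertex $v$ adjacent exactly to $K$. The result is a UCCG whose $v$-rooted DAGs correspond to the members of $\mathcal M(\mathcal U)$ with no edge entering $K$ from outside. The edges inside $K$ are free and those leaving $K$ are forced, so $K$ is a chain component. Equation (1) therefore gives their clique-rooted product formula (Wienöbst et al., 2021, Proposition 1). Their method also yields running time bounds, which we do not address.

### 4.2 Ideas Taken from Earlier Work

The set $P(y)=\{x:x\Rightarrow y\}$ is the critical set of $y$ with respect to $v$ in the sense of Fang and He (2020). They show that $y$ is not an ancestor of $v$ exactly when every member of this set is a parent of $y$. That contains the easy direction of Theorem 5(2). Bernstein and Tetali (2017, Propositions 2 and 3) use the same propagation along shortest paths.

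That $P(y)$ is a clique also follows from Fang et al. (2022, Theorem 1 and Proposition 1). Our proof of this fact is the classical argument for the theorem of Dirac (1961) that minimal separators of chordal graphs are cliques.

Orienting components independently because their vertices share parents is a standard step for essential graphs (Andersson et al., 1997). Showing that an edge is undirected by starting from either of its ends is also standard, and appears in Wienöbst et al. (2021).

Our contribution is to take chordless paths as the definition of the rooted graph, and to derive the whole decomposition from the three alternatives of Lemma 8(c).

## 5. Conclusions

A root determines exactly the edges that lie on chordless paths from it. This description gives a short, self-contained proof of the rooted decomposition of He et al. (2015) and of their counting algorithm. In the proof of the decomposition, chordality shows that the forced parents of a vertex form a clique and that a shortest directed cycle is a triangle. Beyond that, we use only that it passes to induced subgraphs.

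## References

S. A. Andersson, D. Madigan, and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *The Annals of Statistics*, 25(2):505–541, 1997.

M. Bernstein and P. Tetali. On sampling graphical Markov models. arXiv:1705.09717, 2017.

G. A. Dirac. On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 25:71–76, 1961.

Z. Fang and Y. He. IDA with background knowledge. In *Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence*, PMLR 124:270–279, 2020.

Z. Fang, Y. Liu, Z. Geng, S. Zhu, and Y. He. A local method for identifying causal relations under Markov equivalence. *Artificial Intelligence*, 305, 2022. arXiv:2102.12685.

A. Ghassami, S. Salehkaleybar, N. Kiyavash, and K. Zhang. Counting and sampling from Markov equivalent DAGs using clique trees. In *Proceedings of the 33rd AAAI Conference on Artificial Intelligence*, 2019. arXiv:1802.01239.

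Y. He and Z. Geng. Active learning of causal networks with intervention experiments and optimal designs. *Journal of Machine Learning Research*, 9:2523–2547, 2008.

Y. He, J. Jia, and B. Yu. Counting and exploring sizes of Markov equivalence classes of directed acyclic graphs. *Journal of Machine Learning Research*, 16:2589–2609, 2015.

Y. He and B. Yu. Formulas for counting the sizes of Markov equivalence classes of directed acyclic graphs. arXiv:1610.07921, 2016.

C. Meek. Causal inference and causal explanation with background knowledge. In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, pages 403–410, 1995.

D. J. Rose, R. E. Tarjan, and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5(2):266–283, 1976.

R. E. Tarjan and M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing*, 13(3):566–579, 1984.

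T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence*, 1990.

M. Wienöbst, M. Bannach, and M. Liśkiewicz. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs. In *Proceedings of the 35th AAAI Conference on Artificial Intelligence*, 2021. arXiv:2012.09679.

M. Wienöbst, M. Bannach, and M. Liśkiewicz. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. *Journal of Machine Learning Research*, 24, 2023. arXiv:2205.02654.

## Appendix A. Proofs

We begin with three lemmas for Theorem 5. Theorem 2 is proved last, and its proof depends only on Theorem 5.

Fix a UCCG $\mathcal U$ and a vertex $v$, and put $P(y)=\{x:x\Rightarrow y\}$. By definition, $y\notin P(y)$ and $P(v)=\emptyset$. For $y\ne v$, a shortest path from $v$ to $y$ shows that $P(y)\ne\emptyset$.

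**Lemma 8**

*(a) Each $P(y)$ is a clique.*

*(b) The relations $x\Rightarrow y$ and $y\Rightarrow x$ never both hold.*

*(c) If $x\Rightarrow y$ and $z\ne x$ is a neighbor of $y$, then*

$$z\Rightarrow y,\qquad\text{or}\qquad x\Rightarrow z,\qquad\text{or}\qquad y\Rightarrow z\ \text{ with } x,z \text{ nonadjacent}.$$

**Proof** (a) Suppose that $x,x'\in P(y)$ are distinct and nonadjacent. Take chordless paths $(v,\dots,x,y)$ and $(v,\dots,x',y)$, and let $W$ be the set of their vertices other than $y$. Then $\mathcal U_W$ is connected, and the only neighbors of $y$ in $W$ are $x$ and $x'$. A shortest path from $x$ to $x'$ in $\mathcal U_W$, together with $y$, is a chordless cycle of length at least four. This contradicts chordality.

(b) Suppose that both hold. Then $x\ne v$, because $P(v)=\emptyset$, so some chordless path from $v$ ends in $w,x,y$. Now $w$ and $y$ are distinct nonadjacent members of $P(x)$, contrary to (a).

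(c) Take a chordless path $(v,\dots,x,y)$. The only neighbor of $y$ on it is $x$, so it does not contain $z$. Let $u$ be its first vertex adjacent to $z$. Then $(v,\dots,u,z)$ is chordless.

- If $u$ precedes $x$, then $(v,\dots,u,z,y)$ is also chordless, so $z\Rightarrow y$.
- If $u=x$, then $x\Rightarrow z$.
- If $u=y$, then $y\Rightarrow z$, and $x$ is not adjacent to $z$. ∎

Delete the forced edges from $\mathcal U$, and call the vertex sets of the remaining components *cells*. Each cell induces a UCCG in $\mathcal U$. Every edge at $v$ is forced, so $\{v\}$ is a cell.

**Lemma 9** *$P$ is constant on each cell. An edge is forced if and only if its ends lie in different cells.*

**Proof** Let $y-z$ be free and let $x\in P(y)$. Then $x\ne z$, and the first and third alternatives of Lemma 8(c) are excluded, so $x\in P(z)$. By symmetry $P(y)=P(z)$, which proves the first claim.

Edges between cells are forced by definition. If $x\Rightarrow y$ within one cell, then $x\in P(y)=P(x)$, which is impossible. ∎

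**Lemma 10** *The $v$-rooted DAGs are exactly the orientations built as follows: put $x\to y$ whenever $x\Rightarrow y$, and choose any member of $\mathcal M(\mathcal U_\tau)$ on each cell $\tau$.*

**Proof** Let $\mathcal D\in\mathcal M_v(\mathcal U)$. On a chordless path from $v$, the first edge points forward. So does every later edge, since the first backward edge would create a v-structure. Hence $x\Rightarrow y$ implies $x\to y$ in $\mathcal D$. Each induced subgraph $\mathcal D_\tau$ has no directed cycle and no v-structure, so it lies in $\mathcal M(\mathcal U_\tau)$.

Conversely, let $\mathcal D$ be built as stated. By Lemmas 8(b) and 9, each edge receives exactly one direction. The vertex $v$ has no parent.

The parents of a vertex $y$ in a cell $\tau$ are the members of $P(y)$ and the parents of $y$ in $\mathcal D_\tau$. Both sets are cliques, by Lemma 8(a) and the choice of $\mathcal D_\tau$. Every $x\in P(y)$ is adjacent to every $z\in\tau$, because $P(y)=P(z)$. Hence the parents of $y$ form a clique, and $\mathcal D$ has no v-structure.

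Suppose that $\mathcal D$ has a directed cycle, and take a shortest one. A chord, in either direction, would give a shorter directed cycle. By chordality, the cycle is therefore a triangle $x\to y\to z\to x$. It does not lie within one cell, so we may assume that $x\Rightarrow y$. Since $x$ and $z$ are adjacent, Lemma 8(c) gives $z\Rightarrow y$ or $x\Rightarrow z$. These contradict $y\to z$ and $z\to x$, respectively. ∎

**Proof of Theorem 5:**

*Part 1.* Every DAG has a vertex without parents. In a $v$-rooted DAG, every $y\ne v$ has a parent, by Lemma 10 and because $P(y)\ne\emptyset$. Thus each member of $\mathcal M(\mathcal U)$ lies in exactly one rooted sub-class.

We show that $\mathcal M_v(\mathcal U)\ne\emptyset$ by induction on $|V|$. The case $|V|=1$ is trivial. Otherwise, since $\{v\}$ is a cell, every cell $\tau$ is smaller than $V$. Each $\mathcal M(\mathcal U_\tau)$ is then nonempty, and Lemma 10 supplies a $v$-rooted DAG.

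*Part 2.* If $x\Rightarrow y$, then every $v$-rooted DAG contains $x\to y$, by Lemma 10. Now let $y-z$ be a free edge in a cell $\tau$. By Part 1, the member of $\mathcal M(\mathcal U_\tau)$ chosen in Lemma 10 can be $y$-rooted or $z$-rooted. Both directions of the edge therefore occur, and it is undirected in $\mathcal U^{(v)}$.

*Part 3.* If $x\to y-z$ occurs in $\mathcal U^{(v)}$, then $x\in P(y)=P(z)$, so $x$ and $z$ are adjacent.

Suppose that $\mathcal U^{(v)}$ has a partially directed cycle, with directed edges $x_1\to y_1,\dots,x_m\to y_m$ in cyclic order. With indices taken modulo $m$, the vertices $y_i$ and $x_{i+1}$ lie in one cell, so $x_i\in P(y_i)=P(x_{i+1})$. Then every $v$-rooted DAG contains the closed directed walk $x_1\to\cdots\to x_m\to x_1$. This is impossible, because a $v$-rooted DAG exists.

Hence $\mathcal U^{(v)}$ is a chain graph. By Part 2 and Lemma 9, its chain components are the subgraphs of $\mathcal U$ induced by the cells.

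*Part 4.* With the directed edges and chain components identified, this is Lemma 10. ∎

**Proof of Theorem 6:**

We first check, by induction over the steps, that every arrow created by Algorithm 1 agrees with $\Rightarrow$. An edge directed in Step 1 ends a shortest path from $v$, so the claim holds for it. In Step 2 we have $x\Rightarrow y$, with $x$ and $z$ distinct and nonadjacent. Nonadjacency excludes $x\Rightarrow z$, and Lemma 8(a) excludes $z\Rightarrow y$. Thus $y\Rightarrow z$ by Lemma 8(c).

Next, suppose that a forced edge remains undirected. Take a chordless path from $v$ containing it, and let $y-z$ be the first edge of the path that remains undirected, with $y$ before $z$. Step 1 directs all edges between different layers, so $y$ and $z$ lie in one layer $T_i$ with $i\ge1$. In particular, $y$ has a predecessor $x$ on the path, and $x$ is not adjacent to $z$.

The edge between $x$ and $y$ is directed, and its direction is $x\to y$ by the first paragraph and Lemma 8(b). Only round $i$ creates arrows into $T_i$, so $x\to y-z$ was present when that round ended. But then Step 2 would not have stopped.

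By Theorem 5(2), the output is $\mathcal G=\mathcal U^{(v)}$. Each chain component lies within a layer, and $\mathcal G_{T_i}$ does not change after round $i$. Hence Step 3 collects every chain component except $\{v\}$. ∎

**Proof of Corollary 7:**

Equation (1) follows from Parts 1 and 4 of Theorem 5. For Algorithm 2, use induction on $|V|$. Step 1 is correct by Theorem 2, which includes the case $|V|=1$. Otherwise, Theorem 6 shows that Step 3 evaluates Equation (1), omitting only the factor 1 of the component $\{v\}$. Every recursive call has fewer vertices. ∎

**Proof of Theorem 2:**

*The case $n=p-1$.* The graph is a tree. For any root $v$, every edge lies on a path from $v$, and every path is chordless. All edges are therefore forced, and by Theorem 5 each of the $p$ roots contributes one DAG.

*The case $n=p$.* The graph has exactly one cycle. This cycle is a triangle, since a longer one would have a chord and so create a second cycle. Deleting the three edges of the triangle leaves three trees, one at each corner. Given $v$, let $a$ be the corner whose tree contains $v$, and let $b,c$ be the other corners.

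A path from $v$ must visit $a$ before it visits $b$ or $c$. It therefore has a chord exactly when it uses the edge $b-c$. Thus the chordless paths from $v$ are the paths from $v$ in the spanning tree obtained by deleting $b-c$. This edge is the only free edge, and by Theorem 5 each root contributes two DAGs.

*The cases $n=\binom p2-k$ with $k=0,1,2$.* When $k=2$, the two missing edges share a vertex, since otherwise their four ends induce a chordless cycle. So in each case there is a vertex $w$ such that $V\setminus\{w\}$ is a clique. Let $N$ be the set of its $d=p-1-k$ neighbors. Each member of $\mathcal M(\mathcal U)$ orders the clique $V\setminus\{w\}$ linearly. If $w$ has no child, all $(p-1)!$ orders are allowed.

Suppose that $w$ has a child. By acyclicity, its children form a nonempty final segment of the order on $N$, so the last vertex of $N$ is a child. To avoid a v-structure, that vertex must precede all $k$ non-neighbors of $w$. Hence the order lists $N$ first. There are $d!\,k!$ such orders and $d$ choices of the segment.

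Every such choice is allowed. It is acyclic, because $w$ can be inserted into the order just before its children. It has no v-structure, because each parent set lies in one of the cliques $N\cup\{w\}$ and $V\setminus\{w\}$. Therefore

$$\mathrm{Size}(\mathcal U)=(p-1)!+d\cdot d!\,k!.$$

(He and Yu (2016) obtain a more general form of this identity by recursion.) For $k=0,1,2$, the right side is, respectively,

$$
\begin{aligned}
(p-1)!+(p-1)(p-1)!&=p!,\\
(p-1)!+(p-2)(p-2)!&=2(p-1)!-(p-2)!,\\
(p-1)!+2(p-3)(p-3)!&=(p^2-p-4)(p-3)!.
\end{aligned}
$$

∎
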